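# A short proof of asymptotic normality for the kernel decompounding estimator

Claude

*Autonomous unpublished manuscript*

Van Es, Gugushvili and Spreij introduced a kernel type estimator of the jump size density of a discretely observed compound Poisson process and showed that it is asymptotically normal. We give a short, elementary proof of their result. Expanding a logarithm around the mean of its argument shows that the estimator is an average of independent variables, up to a remainder whose root mean square is of order $(nh)^{-1}$. The bias bound, the variance expansion and both limit theorems follow directly. Several of the original assumptions, among them the bandwidth restriction $nh^{1+4\beta}\to0$, are not needed.

*Keywords:* asymptotic normality; decompounding; distinguished logarithm; kernel estimation

## 1. Introduction

Consider the random sum
$$X=\sum_{j=1}^{N}Y_j,$$
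where $N,Y_1,Y_2,\ldots$ are independent, $N$ is Poisson with known mean $\lambda>0$, and the $Y_j$ have an unknown density $f$. Decompounding is the task of estimating $f$ from independent copies of $X$. Sampling continues until $n$ nonzero values $Z_1,\ldots,Z_n$ have been collected. These are independent, with density
$$g=\sum_{k\ge1}P(N=k\mid N>0)\,f^{*k}.$$

Buchmann and Grübel [1] estimated the distribution function of the jumps. Van Es *et al.* [11] constructed an estimator of $f$ and proved its pointwise asymptotic normality, and Gugushvili [8] extended their method to observations with Gaussian noise. Duval and Kappus [7] and Coca [3] obtained adaptive risk bounds for related Fourier estimators, under global losses and tail conditions on $f$. Our subject is the estimator of [11], which we now recall.

Put $a=\mathrm e^\lambda-1$ and write $\phi_p(t)=\int \mathrm e^{\mathrm itu}p(u)\,\mathrm du$ for an integrable function $p$. The series for $g$ gives $a\phi_g=\sum_{k\ge1}(\lambda\phi_f)^k/k!$, and therefore
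$$1+a\phi_g=\mathrm e^{\lambda\phi_f},\qquad |\phi_g|\le|\phi_f|.\tag{1.1}$$
If $\psi:\mathbb R\to\mathbb C\setminus\{0\}$ is continuous and $\psi(0)=\mathrm e^\lambda$, its distinguished logarithm $\operatorname{Log}\psi$ is the unique continuous function that has exponential $\psi$ and equals $\lambda$ at zero (see Chung [2], Theorem 7.6.2). Take a bandwidth $h>0$ and a kernel $w$ such that $\phi_w$ vanishes outside $[-1,1]$. Let $I=[-1/h,1/h]$ and
$$\phi_{\rm emp}(t)=\frac1n\sum_{j=1}^n\mathrm e^{\mathrm itZ_j},\qquad \psi_{nh}(t)=1+a\phi_{\rm emp}(t)\phi_w(ht).$$
Set
$$f_{nh}(x)=\frac1{2\pi\lambda}\int_I\mathrm e^{-\mathrm itx}\operatorname{Log}\psi_{nh}(t)\,\mathrm dt$$
if $\psi_{nh}$ has no zeros, and $f_{nh}(x)=0$ if it has one. For a truncation level $M_n$, the estimator is
$$\hat f_{nh}(x)=\tau_n(f_{nh}(x)),\qquad \tau_n(y)=(M_n\wedge y)\vee(-M_n).$$

The proof in [11] expands $\operatorname{Log}\psi_{nh}$ around the limit $\mathrm e^{\lambda\phi_f}$ of $\psi_{nh}$. The remainder then mixes smoothing error with sampling error, and it is controlled through the integrated squared error of a kernel estimator of $g$. This requires a transfer of Hölder and Nikol'ski smoothness from $f$ to $g$, and bounds on both the mean and the variance of that integrated error. The argument also uses Devroye's exponential bound for the $L_1$ error (see [5]), a discussion of how often $\psi_{nh}$ winds around zero, and the successive removal of seven error terms.

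We expand around the *mean* of $\psi_{nh}$ instead. All smoothing error is then deterministic and needs only a Taylor estimate for $\phi_w$. The remainder involves only centred averages and is bounded by their fourth moments. The intermediate results just listed are no longer required, and the only probabilistic tools beyond elementary facts are Hoeffding's inequality and Lindeberg's theorem.

Two ideas are retained from [11]: linearizing the logarithm on an event of high probability, and comparing the linear term with an ordinary kernel estimator. Expansion around the mean is a familiar form of the delta method. The grid argument that we use for the empirical characteristic function is also classical; see Csörgő and Totik [4] and Devroye [6]. Our contribution is the combination of these devices in Lemma 2.2, which yields all the asymptotic results together.

Section 2 states the results. Section 3 gives an example showing that one definition in [11] needs a correction, and Section 4 contains the proofs.

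## 2. Asymptotic properties of the estimator

Fix $x\in\mathbb R$ and $\beta\ge0$. The letter $K$ denotes constants that do not depend on $n$ or $h$ and may change from line to line. We work under four conditions.

**Condition F.** *The density $f$ is continuous and $\int|t|^\beta|\phi_f(t)|\,\mathrm dt<\infty$.*

**Condition W.** *The kernel $w$ is real and has the following properties:*

1. *$\int(1+|u|^\beta)|w(u)|\,\mathrm du<\infty$ and $\int w(u)\,\mathrm du=1$.*
2. *$\phi_w$ vanishes outside $[-1,1]$.*
3. *$\int u^jw(u)\,\mathrm du=0$ for all integers $j$ with $1\le j<\beta$.*

**Condition H.** *$h=Cn^{-\gamma}$ with $C>0$ and $0<\gamma<1$.*

**Condition M.** *$M_n=n^\alpha$ with $\alpha>0$.*

Under Condition F the function $\phi_f$ is integrable. Hence $f$ is bounded and is given everywhere by Fourier inversion. The series for $g$ then converges uniformly, so $g$ is bounded and continuous. Fourier inversion also provides a bounded continuous version of $w$, which we use throughout.

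*Remark 2.1.* Conditions H and M are those of [11]. Conditions F and W omit the Hölder and Nikol'ski assumptions, the integrability of the derivatives of $f$, the symmetry and pointwise decay of $w$, and the differentiability of $\phi_w$.

Part 3 of Condition W corresponds to the assumption in [11] that $w$ has order $l=\lfloor\beta\rfloor$. In Tsybakov [10], whose bias bounds are invoked there, this means that the moments of orders $1,\ldots,l$ vanish, which implies part 3. The definition printed in [11] stops at $l-1$. For symmetric kernels it still implies part 3, except when $l\ge2$ is even, $\beta>l$ and $\int u^lw(u)\,\mathrm du\neq0$. In that case Proposition 2.1 and Theorem 2.1 of [11] can fail (see Section 3), and our results apply with $l$ in place of $\beta$.

Let
$$\psi_h(t)=\mathrm E[\psi_{nh}(t)]=1+a\phi_g(t)\phi_w(ht).$$
The constant and linear terms of our expansion are built from
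$$f_h(x)=\frac1{2\pi\lambda}\int_I\mathrm e^{-\mathrm itx}\operatorname{Log}\psi_h(t)\,\mathrm dt,\qquad k_h(u)=\frac a{2\pi\lambda}\int_I\mathrm e^{-\mathrm itu}\,\frac{\phi_w(ht)}{\psi_h(t)}\,\mathrm dt.$$
These quantities and $f_{nh}(x)$ are real, because replacing $t$ by $-t$ conjugates each integrand. Put
$$U_j=k_h(x-Z_j)-\mathrm E[k_h(x-Z_j)],\qquad S_n=\frac1n\sum_{j=1}^nU_j,$$
$$\sigma^2=\frac{(\mathrm e^\lambda-1)^2}{\lambda^2}\,g(x)\int w(u)^2\,\mathrm du.$$
The first lemma shows that these terms are well defined and describes their size.

**Lemma 2.1.** *Assume Conditions F and W. For all sufficiently small $h$,*
$$\inf_t|\psi_h(t)|\ge\tfrac12\mathrm e^{-\lambda},\qquad |f_h(x)-f(x)|\le Kh^\beta,\qquad |U_j|\le K/h.$$
*Moreover, $h\,\mathrm E[U_1^2]\to\sigma^2$ as $h\to0$.*

The second lemma is the main step.

**Lemma 2.2.** *Under Conditions F, W, H and M,*
$$\hat f_{nh}(x)=f_h(x)+S_n+R_n,\qquad \sqrt{\mathrm E[R_n^2]}=O\Big(\frac1{nh}\Big).\tag{2.1}$$

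The remaining statements are numbered as their counterparts in [11]. The first two describe the bias and the variance.

**Proposition 2.1.** *Under Conditions F, W, H and M,*
$$\mathrm E[\hat f_{nh}(x)]-f(x)=O\Big(h^\beta+\frac1{nh}\Big).$$

**Proposition 2.2.** *Under Conditions F, W, H and M,*
$$\operatorname{Var}[\hat f_{nh}(x)]=\frac{\sigma^2}{nh}+o\Big(\frac1{nh}\Big).$$

Adding the squared bias to the variance bounds the risk.

**Corollary 2.1.** *Under Conditions F, W, H and M with $\beta>0$, the mean squared error of $\hat f_{nh}(x)$ is $O(h^{2\beta}+(nh)^{-1})$, so the estimator is consistent. The order of this bound is smallest for $\gamma=1/(2\beta+1)$, where it is $n^{-2\beta/(2\beta+1)}$.*

We end with the two limit theorems.

**Theorem 2.1.** *Under Conditions F, W, H and M, if $g(x)\ne0$ and $nh^{2\beta+1}\to0$, then*
$$\frac{\hat f_{nh}(x)-f(x)}{\sqrt{\operatorname{Var}[\hat f_{nh}(x)]}}\xrightarrow{\mathcal D}N(0,1).$$

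**Theorem 2.2.** *Under Conditions F, W, H and M, if $g(x)\neq0$, then*
$$\frac{\hat f_{nh}(x)-\mathrm E[\hat f_{nh}(x)]}{\sqrt{\operatorname{Var}[\hat f_{nh}(x)]}}\xrightarrow{\mathcal D}N(0,1).$$

*Remark 2.2.* In [11], Proposition 2.2, Corollary 2.1 and Theorem 2.2 carry the further hypothesis $nh^{1+4\beta}\to0$, which serves to control the smoothing error inside the remainder. No such hypothesis is needed for (2.1). Since $\beta=0$ is allowed, Proposition 2.2 and Theorem 2.2 hold for every continuous density with an integrable characteristic function, and they need no vanishing moments of $w$.

## 3. An example concerning the order of the kernel

This section justifies Remark 2.1 and is not used in the proofs. Let $f$ be the standard normal density and let $\phi_w(t)=(1-t^2)^31_{\{|t|<1\}}$, as in the first simulation of [11]. The kernel is symmetric, and integration by parts gives $w(u)=O(u^{-4})$. Thus the printed conditions of [11] on $f$ and $w$ hold with $\beta=5/2$, although the second moment of $w$ is not zero.

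Here $\phi_g>0$ and $1\le\psi_h\le\mathrm e^{\lambda\phi_f}\le\mathrm e^\lambda$. By the mean value theorem,
$$\lambda\phi_f(t)-\log\psi_h(t)\ge\mathrm e^{-\lambda}a\phi_g(t)(1-\phi_w(ht))\ge0.$$
Since $\psi_h=1$ outside $I$ and $1-\phi_w(s)\ge s^2$ for $|s|\le1$, we obtain for $h\le1$
$$f(0)-f_h(0)\ge h^2\,\frac{a\mathrm e^{-\lambda}}{2\pi\lambda}\int_{-1}^1t^2\phi_g(t)\,\mathrm dt.$$
Take $h=n^{-2/11}$. Then $nh^{2\beta+1}\to0$, but $\sqrt{nh}\,h^2\to\infty$. Apply Lemmas 2.1 and 2.2 and Proposition 2.2 with $\beta=0$. They show that the bias at $x=0$ is not $O(h^{5/2}+(nh)^{-1})$, and that the ratio in Theorem 2.1 tends to $-\infty$ in probability. So part 3 of Condition W cannot be replaced by the printed definition.

## 4. Proofs

We use three standard inequalities. First, the power series of the principal logarithm gives
$$|\log(1+z)|\le2|z|,\qquad|\log(1+z)-z|\le|z|^2\qquad\text{for }|z|\le\tfrac12.\tag{4.1}$$
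Next, let $\bar\xi$ be the average of independent and identically distributed variables $\xi_1,\ldots,\xi_n$. Suppose that they are complex and centred, with $|\xi_1|\le B$ and $\mathrm E|\xi_1|^2\le B$ for some $B\le n$. In the expansion of $\mathrm E|\bar\xi|^4$, any term in which an index occurs exactly once vanishes. Hence
$$\mathrm E|\bar\xi|^4\le\frac{n\mathrm E|\xi_1|^4+3n^2(\mathrm E|\xi_1|^2)^2}{n^4}\le\frac{B^3}{n^3}+\frac{3B^2}{n^2}\le\frac{4B^2}{n^2}.\tag{4.2}$$
Finally, if the $\xi_j$ instead take values in a real interval of length 2, Hoeffding's inequality [9] states that
$$P(|\bar\xi-\mathrm E[\xi_1]|>\varepsilon)\le2\mathrm e^{-n\varepsilon^2/2}\qquad\text{for }\varepsilon>0.\tag{4.3}$$

**Proof of Lemma 2.1.** By (1.1) we have $\psi_h=\mathrm e^{\lambda\phi_f}(1+b)$, where
$$b(t)=a\mathrm e^{-\lambda\phi_f(t)}\phi_g(t)(\phi_w(ht)-1),\qquad|b(t)|\le a\mathrm e^\lambda|\phi_f(t)|\,|1-\phi_w(ht)|.$$
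The function $\phi_f$ vanishes at infinity, while $1-\phi_w(ht)$ is bounded and tends to zero uniformly on compact sets. So $\sup_t|b(t)|\le1/2$ for small $h$, which gives the lower bound on $|\psi_h|$.

Since $b$ is continuous and $b(0)=0$, uniqueness of the distinguished logarithm yields $\operatorname{Log}\psi_h=\lambda\phi_f+\log(1+b)$. Using Fourier inversion, (4.1) and the fact that $\phi_w(ht)=0$ outside $I$, we get
$$|f_h(x)-f(x)|\le\frac1{\pi\lambda}\int_I|b(t)|\,\mathrm dt+\frac1{2\pi}\int_{I^c}|\phi_f(t)|\,\mathrm dt\le K\int|\phi_f(t)|\,|1-\phi_w(ht)|\,\mathrm dt.$$
By Condition F, this is at most $Kh^\beta$ provided that $|1-\phi_w(s)|\le K|s|^\beta$. That bound is clear for $\beta=0$. For $\beta>0$, let $r$ be the integer with $r<\beta\le r+1$. Taylor's formula gives
$$\Big|\mathrm e^{\mathrm iy}-\sum_{j=0}^r\frac{(\mathrm iy)^j}{j!}\Big|\le\min(2|y|^r,|y|^{r+1})\le2|y|^\beta.$$
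Put $y=su$ and integrate the difference against $w(u)$. Condition W then gives $|\phi_w(s)-1|\le2|s|^\beta\int|u|^\beta|w(u)|\,\mathrm du$, as required.

Now let $w_h(u)=h^{-1}w(u/h)=(2\pi)^{-1}\int_I\mathrm e^{-\mathrm itu}\phi_w(ht)\,\mathrm dt$. Because $|1/\psi_h-1|\le K|\phi_f|$ and $\phi_f$ is integrable, $|k_h-(a/\lambda)w_h|\le K$ everywhere. Also $\mathrm E|w_h(x-Z_j)|\le\sup g\cdot\int|w|$. Therefore
$$|U_j-(a/\lambda)w_h(x-Z_j)|\le K,\tag{4.4}$$
and in particular $|U_j|\le K/h$. By dominated convergence,
$$h\,\mathrm E[w_h(x-Z_1)^2]=\int w(u)^2g(x-hu)\,\mathrm du\to g(x)\int w(u)^2\,\mathrm du.$$
Together with (4.4) and the triangle inequality in $L_2(P)$, this proves $h\,\mathrm E[U_1^2]\to\sigma^2$. □

**Proof of Lemma 2.2.** Let $n$ be large and put $\Delta=\phi_{\rm emp}-\phi_g$. Then
$$\psi_{nh}=\psi_h(1+z),\qquad z(t)=\frac{a\phi_w(ht)\Delta(t)}{\psi_h(t)},\qquad S_n=\frac1{2\pi\lambda}\int_I\mathrm e^{-\mathrm itx}z(t)\,\mathrm dt.$$
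The function $z$ is continuous and vanishes at zero and outside $I$. By Lemma 2.1, $|z|\le K|\Delta|$. We can therefore fix $\varepsilon>0$, independent of $n$, such that $\sup_t|z(t)|\le1/2$ on the event
$$G=\Big\{\sup_{t\in I}|\Delta(t)|\le5\varepsilon\Big\}.$$
On $G$ the function $\psi_{nh}$ has no zeros, and uniqueness gives $\operatorname{Log}\psi_{nh}=\operatorname{Log}\psi_h+\log(1+z)$. Writing $L_n=f_h(x)+S_n$, we conclude from (4.1) that
$$|f_{nh}(x)-L_n|\le K\int_I|\Delta(t)|^2\,\mathrm dt\qquad\text{on }G.$$

Next we include the truncation. By Lemma 2.1, $M_n\ge|f_h(x)|+1$ for large $n$, so that
$$|\tau_n(L_n)-L_n|=(|L_n|-M_n)^+\le(|S_n|-1)^+\le S_n^2.$$
The map $\tau_n$ has Lipschitz constant 1 and is bounded by $M_n$. Adding and subtracting $\tau_n(L_n)$ in $R_n=\tau_n(f_{nh}(x))-L_n$ thus gives
$$|R_n|\le K\int_I|\Delta(t)|^2\,\mathrm dt+S_n^2+2M_n1_{G^c}.\tag{4.5}$$

Apply (4.2) to $\Delta(t)$ with $B=2$, and to $S_n$ with $B=K/h$. The latter choice is allowed by Lemma 2.1, as $nh\to\infty$. With the Cauchy–Schwarz inequality we find
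$$\mathrm E\Big[\Big(\int_I|\Delta(t)|^2\,\mathrm dt\Big)^2\Big]\le\frac2h\int_I\mathrm E|\Delta(t)|^4\,\mathrm dt\le\frac{64}{(nh)^2},\qquad\mathrm E[S_n^4]\le\frac K{(nh)^2}.$$

Only the last term in (4.5) remains. By dominated convergence, we can fix $\eta>0$ such that the variables $V_j=\min(2,\eta|Z_j|)$ have mean at most $\varepsilon$. Each $t\in I$ lies within distance $\eta$ of a point $s$ of the grid $I\cap\eta\mathbb Z$. For such $t$ and $s$ we have $|\mathrm e^{\mathrm itZ_j}-\mathrm e^{\mathrm isZ_j}|\le V_j$, and hence
$$|\Delta(t)|\le|\Delta(s)|+\bar V+\mathrm E[V_1].$$
Thus $G$ occurs whenever $\bar V\le2\varepsilon$ and both $|\operatorname{Re}\Delta(s)|$ and $|\operatorname{Im}\Delta(s)|$ are at most $\varepsilon$ at every grid point. These are at most $K/h$ requirements, and (4.3) applies to each of them. It follows that
$$P(G^c)\le Kh^{-1}\mathrm e^{-n\varepsilon^2/2}.$$
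As $M_n$ and $1/h$ grow polynomially, $M_n^2P(G^c)=o((nh)^{-2})$. Now (4.5) yields (2.1). □

**Proof of Proposition 2.1.** Take expectations in (2.1). Since $\mathrm E[S_n]=0$,
$$\mathrm E[\hat f_{nh}(x)]=f_h(x)+O((nh)^{-1}),\tag{4.6}$$
and $f_h(x)=f(x)+O(h^\beta)$ by Lemma 2.1. □

**Proof of Proposition 2.2.** By (2.1), the standard deviations of $\sqrt{nh}\,\hat f_{nh}(x)$ and $\sqrt{nh}\,S_n$ differ by $O((nh)^{-1/2})$. The second of them equals $\sqrt{h\,\mathrm E[U_1^2]}$, which tends to $\sigma$ by Lemma 2.1. □

**Proof of Theorems 2.1 and 2.2.** The variable $\sqrt{nh}\,S_n$ is the sum of the independent centred variables $\sqrt{h/n}\,U_j$. By Lemma 2.1, their variances add up to $\sigma^2+o(1)$, where $\sigma^2>0$, and they are bounded by $K/\sqrt{nh}\to0$. Lindeberg's condition is therefore satisfied. Since $\sqrt{nh}\,R_n\to0$ in mean square, (2.1) gives
$$\sqrt{nh}\,\big(\hat f_{nh}(x)-f_h(x)\big)\xrightarrow{\mathcal D}N(0,\sigma^2).$$
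By (4.6), the centring $f_h(x)$ may be replaced by $\mathrm E[\hat f_{nh}(x)]$. If $nh^{2\beta+1}\to0$, Lemma 2.1 allows it to be replaced by $f(x)$ as well. Dividing by $\sqrt{nh\operatorname{Var}[\hat f_{nh}(x)]}$, which tends to $\sigma$ by Proposition 2.2, proves both theorems. □
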